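\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\title{How to prove by induction that features with\\ zero SHAP values can be discarded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SHAP values are often used to decide which features a model can do without. Bhattacharjee, Frohnapfel and von Luxburg (COLT 2025) proved that the interventional SHAP value of a feature vanishes on the \emph{extended support}, the product of the supports of the marginals, exactly when the model ignores that feature there. Their proof builds a solvable Lie algebra of operators and triangularizes it with Lie's theorem. We prove the same theorem, for arbitrary distributions and measurable functions, by a short induction on the number $d$ of features. The argument uses only linearity of expectation. We also give short proofs of their two quantitative results, on aggregate SHAP and KernelSHAP values. In both we lower the factor $d^2$ to $d/2$, which is optimal for aggregate SHAP values.
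\end{abstract}

\noindent\textbf{Keywords:} Explainable machine learning, Shapley values, feature selection, elementary proofs

\section{Introduction}

SHAP \citep{LL17} explains a prediction $f(x)$ of a model $f:\R^d\to\R$ by giving each feature $i$ a score $\phi_i(\mu,f,x)$, computed relative to a data distribution $\mu$. A feature that the model never reads gets the score $0$. Users of SHAP often reason in the other direction, and conclude from scores near $0$ that the model does not need the feature. This step requires proof, because a SHAP value is a sum of terms that can cancel.

\citet{BFL25} determined when the step is valid. They showed that it can fail if $\phi_i$ vanishes only on the support of $\mu$. Their main theorem says that it is correct if $\phi_i$ vanishes on the product of the supports of the marginals of $\mu$. The statement is elementary, but the proof is long. The averaging operators that define SHAP need not commute when the features are dependent. The authors therefore pass to the complex Lie algebra that these operators generate, prove it solvable by analyzing iterated commutators, construct a finite dimensional representation, apply Lie's theorem, and finish by counting dimensions. This leads to the question we study:
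\begin{center}
\emph{Can cancellation be ruled out directly from the definition of SHAP?}
\end{center}

\subsection{Our Contributions}

In Section~\ref{sec:exact} we state the theorem (Theorem~\ref{thm:main}), and in Section~\ref{sec:mainproof} we reduce it to one lemma, proved in Section~\ref{sec:induction}. The idea is to write the equation $\phi_i=0$ at two values $a,b$ of Feature $i$ and subtract. All terms with a negative coefficient drop out. What remains is an equation of the same kind for $h=f|_{x_i=a}-f|_{x_i=b}$, with one variable fewer and with \emph{only positive} coefficients. By induction, $h$ ignores every one of its variables. So $h$ is a constant, and the equation forces that constant to be $0$.

Sections~\ref{sec:robust} and~\ref{sec:kernel} treat the two quantitative theorems that \citet{BFL25} derive from their Lie algebra. The proof of Theorem~\ref{thm:main} does not depend on these sections. In summary, we give:
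\begin{itemize}
\item A self-contained proof of their main theorem (their Theorem~6). It assumes neither independence nor boundedness, and it uses no eigenvalues, bases or decompositions of $f$.
\item A short proof of their bound for small aggregate SHAP values (their Theorem~11), with the optimal factor $d/2$ in place of $d^2$.
\item The same improvement of their bound for KernelSHAP (their Theorem~12).
\end{itemize}

\subsection{Related Work}

\paragraph{Discarding features:}
Theorem~\ref{thm:main} and the notion of extended support are due to \citet{BFL25}, and theirs is the only earlier proof of the full statement that we know. We keep two of their ideas. One is to separate the subsets that contain $i$ from those that do not. The other, from their analysis of KernelSHAP, is that the argument needs the signs of the Shapley weights and not their exact values. Taking a difference in one variable and inducting is a standard device, familiar from multilinear polynomials. Our contribution is to show that it replaces all of the Lie theory. The easy direction of the theorem is the well-known dummy property of interventional SHAP \citep{JMB20,SN20}.

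\paragraph{Functional decompositions:}
SHAP values can be written as $\phi_i=\sum_{T\ni i}f_T/|T|$ for a decomposition $f=\sum_T f_T$ into interaction terms \citep{HHA22,BL23,HMW23}. On the uniform Boolean cube this is the Fourier expansion \citep{GAK25,ARS26}. For independent features and square-integrable $f$ the terms are orthogonal, which quickly gives an almost-everywhere version of Theorem~\ref{thm:main} in that special case. For dependent features the formula still holds, but orthogonality fails and one must still show that the terms cannot cancel.

\paragraph{Shapley effects and least squares:}
The sum of squares in our proof of Theorem~\ref{thm:robust} is the Shapley effect of \citet{Owen14}, and our lower bound on it also follows from his formula in terms of Sobol' indices. For KernelSHAP we use the least squares characterization of the Shapley value due to \citet{CGKR88}; see also \citet{LL17} and \citet{CL21}. We prove what we need of both.

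\section{Preliminaries}

\subsection{Notation}

Let $[d]=\{1,\dots,d\}$. For $S\subseteq[d]$ and $x,z\in\R^d$, the point $(x_S,z_{S^c})$ takes its coordinates in $S$ from $x$ and the others from $z$. Throughout, $\mu$ is a probability distribution on $\R^d$ with marginals $\mu_1,\dots,\mu_d$, and $X\sim\mu$.

\begin{definition}[Extended distribution and support]
The extended distribution of $\mu$ is $\mu^*=\mu_1\otimes\dots\otimes\mu_d$. The extended support is $\Omega=\supp(\mu^*)=\Omega_1\times\dots\times\Omega_d$, where $\Omega_j=\supp(\mu_j)$.
\end{definition}

Each $X_j$ lies in $\Omega_j$ almost surely. Hence, for $x\in\Omega$, the point $(x_S,X_{S^c})$ lies in $\Omega$ almost surely.

\subsection{Interventional SHAP}

\begin{definition}[Value functions and SHAP values]\label{def:shap}
For a measurable $f:\R^d\to\R$, the value functions and SHAP values are
\begin{align*}
v_Sf(x)&=\E\, f(x_S,X_{S^c}),\\
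\phi_i(\mu,f,x)&=\sum_{S\subseteq[d]\setminus\{i\}}w_{|S|}\bigl(v_{S\cup\{i\}}f(x)-v_Sf(x)\bigr),
\qquad w_s=\frac{s!\,(d-1-s)!}{d!}.
\end{align*}
The aggregate SHAP value is $\overline{\phi_i}(\mu,f)=\E\,|\phi_i(\mu,f,X)|$.
\end{definition}

Every $v_Sf$ occurs in $\phi_i$. So to speak of SHAP values on $\Omega$ at all, the expectation $v_Sf(x)$ must exist and be finite for all $S\subseteq[d]$ and $x\in\Omega$. We take this as understood and assume no other integrability.

\begin{definition}[Ignoring a feature]
The function $f$ ignores Feature $i$ on $\Omega$ if $f(x)=f(x')$ whenever $x,x'\in\Omega$ agree outside coordinate $i$.
\end{definition}

In the terminology of \citet{BFL25}, such an $f$ is $[d]\setminus\{i\}$-determined over $\supp(\mu^*)$, and Feature $i$ can be discarded.

\section{Characterization of Features That Can Be Discarded}

\subsection{Zero SHAP values on the extended support identify the ignored features}\label{sec:exact}

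\begin{theorem}[Zero SHAP values; \citealp{BFL25}, Theorem 6]\label{thm:main}
For every distribution $\mu$ on $\R^d$, measurable $f:\R^d\to\R$ and $i\in[d]$,
\[
f\text{ ignores Feature $i$ on }\Omega
\quad\Longleftrightarrow\quad
\phi_i(\mu,f,x)=0\text{ for all }x\in\Omega .
\]
\end{theorem}

The SHAP values here are computed with $\mu$ itself, whose features may be dependent. Both sides are statements about every point of $\Omega$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

To make an induction possible, we allow more general coefficients than the Shapley weights.

\begin{lemma}[Positive coefficients detect a feature]\label{lem:key}
Let $\mu$, $f$ and $i$ be as in Theorem~\ref{thm:main}. Let $(c_S)_{S\subseteq[d]}$ be real numbers with $c_S>0$ whenever $i\in S$. If $\sum_{S\subseteq[d]}c_S\,v_Sf=0$ on $\Omega$, then $f$ ignores Feature $i$ on $\Omega$.
\end{lemma}

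We prove the lemma in Section~\ref{sec:induction}. The theorem follows from it at once.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
($\Leftarrow$) By definition, $\phi_i=\sum_Sc_S\,v_Sf$ with $c_S=w_{|S|-1}>0$ for $i\in S$ and $c_S=-w_{|S|}$ for $i\notin S$. Apply Lemma~\ref{lem:key}.

($\Rightarrow$) Let $x\in\Omega$ and $i\notin S$. The random points at which $v_{S\cup\{i\}}f(x)$ and $v_Sf(x)$ evaluate $f$ agree outside coordinate $i$ and lie in $\Omega$ almost surely. So $v_{S\cup\{i\}}f(x)=v_Sf(x)$, and every summand of $\phi_i(\mu,f,x)$ is $0$.
\end{proof}

\subsection{Small aggregate SHAP values give a sharp error bound}\label{sec:robust}

For the quantitative version, \citet{BFL25} both compute and average the SHAP values with $\mu^*$. We write $v_S^*$ for the value functions of $\mu^*$. The function that replaces $f$ is
\begin{equation}\label{eq:g}
g=v^*_{[d]\setminus\{i\}}f,
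\end{equation}
the average of $f$ over Feature $i$. For bounded measurable $f$ it is measurable, and it does not depend on $x_i$.

\begin{theorem}[Small aggregate SHAP values]\label{thm:robust}
For every distribution $\mu$ on $\R^d$, measurable $f:\R^d\to[0,1]$ and $i\in[d]$, the function $g$ in \eqref{eq:g} satisfies
\[
\int(f-g)^2\,d\mu^*\le\frac d2\;\overline{\phi_i}(\mu^*,f).
\]
For each $d$, the factor $d/2$ is the best possible, even if $g$ may be any function that ignores Feature $i$.
\end{theorem}

If $\overline{\phi_i}(\mu^*,f)\le\epsilon$ with $\epsilon>0$, the integral is thus less than $d^2\epsilon$, as their Theorem~11 asserts. For $\epsilon=0$, where their strict inequality must be read as a weak one, the integral is $0$.

\begin{proof}
Let $Z\sim\mu^*$. By independence, $v_S^*f(Z)=\E[f(Z)\mid Z_S]$. For $S\subseteq[d]\setminus\{i\}$ put $D_S=v^*_{S\cup\{i\}}f(Z)-v_S^*f(Z)$. Then $D_S$ is a function of $Z_{S\cup\{i\}}$, and $\E[D_S\mid Z_S]=0$. Using these two facts in turn,
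\[
\E\bigl[(f(Z)-\tfrac12)D_S\bigr]
=\E\bigl[(D_S+v_S^*f(Z)-\tfrac12)D_S\bigr]
=\E[D_S^2].
\]
Multiply by $w_{|S|}$ and sum over $S$. The set $S=[d]\setminus\{i\}$ has weight $1/d$ and $D_S=f(Z)-g(Z)$. Since $|f-\frac12|\le\frac12$, we get
\[
\frac1d\int(f-g)^2\,d\mu^*
\le\sum_{S\subseteq[d]\setminus\{i\}}w_{|S|}\,\E[D_S^2]
=\E\bigl[(f(Z)-\tfrac12)\,\phi_i(\mu^*,f,Z)\bigr]
\le\frac12\,\overline{\phi_i}(\mu^*,f).
\]

For sharpness, let $\mu=\mu^*$ be uniform on $\{-1,1\}^d$ and let $f$ be the indicator of $x_1\cdots x_d>0$. On the cube, $v_S^*f=\frac12$ for all $S\ne[d]$. So $\phi_i=(f-\frac12)/d$ and $\overline{\phi_i}=\frac1{2d}$. Flipping $x_i$ switches $f$ between $0$ and $1$. Hence any function that ignores Feature $i$ has mean squared error at least $\frac14=\frac d2\cdot\frac1{2d}$.
\end{proof}

\section{KernelSHAP in the Finite Sample Setting}\label{sec:kernel}

KernelSHAP estimates SHAP values by a linear regression on random subsets of features. Let $d\ge2$. The subsets are drawn from the distribution $\pi$ on $\{S:0<|S|<d\}$ with
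\[
\pi(S)\propto\frac{1}{\binom d{|S|}\,|S|\,(d-|S|)}.
\]
We use the population version of the regression from \citet{CL21}, as do \citet{BFL25}. Let $\one_S\in\R^d$ be the indicator vector of $S$, let $\one=\one_{[d]}$, and put
\[
M=\E_{S\sim\pi}\bigl[\one_S\one_S^\top\bigr],\qquad
b=\E_{S\sim\pi}\bigl[\one_S\,(v_Sf(x)-v_\emptyset f(x))\bigr].
\]
Then $\K(\mu,f,x)=M^{-1}(b-\lambda\one)$, where $\lambda\in\R$ is chosen so that the coordinates sum to $f(x)-v_\emptyset f(x)$.

\begin{lemma}[Population KernelSHAP is SHAP; \citealp{CGKR88}]\label{lem:kernel}
For all $j\in[d]$ and $x\in\Omega$, we have $\K_j(\mu,f,x)=\phi_j(\mu,f,x)$.
\end{lemma}

Appendix~\ref{app:kernel} contains a proof. Now take a data matrix whose rows are sampled from $\mu$, and let $\mathbf X^*$ be the result of permuting each column independently at random. Let $\overline{\K}_j(\mathbf X^*,f)$ be the mean, over the rows, of the absolute score that KernelSHAP gives Feature $j$ when run on $\mathbf X^*$. The error term of \citet{BFL25} is\footnote{In the arXiv version, the displayed definition has $\K_j(\mu,f,x)$ inside the expectation, while the proof that uses it has $\K_j(\mu^*,f,x)$. We follow the proof.}
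\[
\eta=\max_{j\in[d]}\Bigl|\,\overline{\K}_j(\mathbf X^*,f)-\E_{Z\sim\mu^*}|\K_j(\mu^*,f,Z)|\,\Bigr|.
\]

\begin{theorem}[Small aggregate KernelSHAP values]\label{thm:kernel}
Let $f:\R^d\to[0,1]$ be measurable. If $\overline{\K}_i(\mathbf X^*,f)\le\epsilon$, then the function $g$ in \eqref{eq:g} satisfies
\[
\int(f-g)^2\,d\mu^*\le\frac d2\,(\epsilon+\eta).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:kernel}, applied to $\mu^*$, gives $\overline{\phi_i}(\mu^*,f)=\E_{Z\sim\mu^*}|\K_i(\mu^*,f,Z)|\le\epsilon+\eta$. Now use Theorem~\ref{thm:robust}.
\end{proof}

\section{Technical Toolbox: Subtracting Two Slices}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:induction}

\begin{proof}
We induct on $d$, proving the lemma for all $\mu$, $f$, $i$ and $(c_S)$ at once. For $d=1$ the hypothesis reads $c_{\{1\}}f(x)+c_\emptyset\,\E f(X)=0$, so $f$ is constant on $\Omega$.

Let $d\ge2$, and relabel the features so that $i=d$. Fix $a,b\in\Omega_d$ and put
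\[
h(y)=f(y,a)-f(y,b),\qquad y\in\R^{d-1}.
\]
We must show that $h=0$ on $\Omega'=\Omega_1\times\dots\times\Omega_{d-1}$. This set is the extended support of the law of $(X_1,\dots,X_{d-1})$, whose value functions we denote by $v'_R$. For $R\subseteq[d-1]$ and $y\in\Omega'$,
\[
v_Rf(y,a)-v_Rf(y,b)=0,
\qquad
v_{R\cup\{d\}}f(y,a)-v_{R\cup\{d\}}f(y,b)=v'_Rh(y).
\]
The first identity holds because $v_R$ overwrites the last coordinate. The second is linearity of expectation, and it also shows that $v'_Rh(y)$ exists and is finite. Subtracting the hypothesis at $(y,b)$ from the hypothesis at $(y,a)$ therefore gives
\begin{equation}\label{eq:slice}
\sum_{R\subseteq[d-1]}c_{R\cup\{d\}}\,v'_Rh(y)=0\qquad\text{for all }y\in\Omega'.
\end{equation}

Every coefficient in \eqref{eq:slice} is positive. So the induction hypothesis applies to $h$ and \emph{each} of its $d-1$ features, and $h$ ignores all of them on $\Omega'$. One can move between any two points of the product $\Omega'$ by changing one coordinate at a time, so $h$ equals a constant $t$ on $\Omega'$. Each $v'_Rh(y)$ is an average of values of $h$ on $\Omega'$, and so also equals $t$. Now \eqref{eq:slice} reads $t\sum_Rc_{R\cup\{d\}}=0$, which gives $t=0$.
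\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Scope of the Argument}

\paragraph{Other weights:}
The same proof works if we only assume that $c_{[d]}>0$ and that $c_S\ge0$ whenever $i\in S$. Indeed, the coefficients in \eqref{eq:slice} then satisfy this condition for every remaining feature, and their sum is positive. So Theorem~\ref{thm:main} holds for any weights $w_s\ge0$ with $w_{d-1}>0$, such as the Banzhaf weights $w_s=2^{1-d}$.

\paragraph{Unbounded functions:}
We never apply one value function to another, as an argument about the algebra generated by the $v_S$ must. For unbounded $f$, such a composition can be infinite even though all SHAP values exist. For example, let $\mu$ give mass $2^{-n}$ to $(n,n)$ for each integer $n\ge1$. Let $f(n,n+1)=4^n$, and let $f=0$ elsewhere. All four value functions are finite. But $v_{\{1\}}f(n,\cdot)=2^{n-1}$, so $v_\emptyset(v_{\{1\}}f)=\infty$. The induction covers such functions without any change.

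\section{Discussion}

The soundness of SHAP on the extended support rests on two facts. The value functions that can see Feature $i$ enter $\phi_i$ with positive coefficients, and the extended support is a product. Dependence between the features plays no role, because the only averages that the proof has to evaluate are averages of a constant. The proof also shows what goes wrong in the counterexamples of \citet{BFL25} on $\supp(\mu)$. Changing one coordinate of a point can take it out of that set, and then one of the two equations that we subtract is unavailable.

Their practical recommendation, to permute the columns of the data before aggregating, is unchanged. Theorems~\ref{thm:robust} and~\ref{thm:kernel} improve the guarantee behind it by a factor of $2d$.

\appendix

\section{Proofs from Section~\ref{sec:kernel}}\label{app:kernel}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Fix $x$, and abbreviate $v_S=v_Sf(x)$, $\K_j=\K_j(\mu,f,x)$ and $\phi_j=\phi_j(\mu,f,x)$. It suffices to show that the vectors $\K$ and $\phi$ have the same coordinate sum and the same coordinate differences.

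\emph{Sums.} In $\sum_j\phi_j$, the coefficient of $v_{[d]}$ is $1$ and that of $v_\emptyset$ is $-1$. For $0<|S|=s<d$, the coefficient of $v_S$ is $s\,w_{s-1}-(d-s)\,w_s=0$. Hence $\sum_j\phi_j=f(x)-v_\emptyset=\sum_j\K_j$.

\emph{Differences.} Fix $j\ne k$. Below, $R$ ranges over the subsets of $[d]\setminus\{j,k\}$. Write $r=|R|$ and
\[
\delta_R=v_{R\cup\{j\}}-v_{R\cup\{k\}},\qquad
\rho_R=w_r+w_{r+1}=\frac{r!\,(d-2-r)!}{(d-1)!}.
\]
Each of the $d-1$ sizes $r$ contributes $1/(d-1)$ to $\sum_R\rho_R$, so this sum is $1$. Definition~\ref{def:shap} gives
\[
\phi_j=\sum_R\Bigl(w_r\,(v_{R\cup\{j\}}-v_R)+w_{r+1}\,(v_{R\cup\{j,k\}}-v_{R\cup\{k\}})\Bigr).
\]
Subtracting the same formula with $j$ and $k$ exchanged yields $\phi_j-\phi_k=\sum_R\rho_R\,\delta_R$.

By symmetry, $M=pI+q\one\one^\top$, where $q=\Pr_\pi(j,k\in S)\ge0$ and
\[
p=\Pr\nolimits_\pi(j\in S,\ k\notin S)=\sum_R\pi(R\cup\{j\})>0.
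\]
In particular, $M$ is positive definite and $\K$ is well defined. Subtracting row $k$ from row $j$ in $M\K=b-\lambda\one$ gives
\[
\K_j-\K_k=\frac{b_j-b_k}{p}=\sum_R\frac{\pi(R\cup\{j\})}{p}\,\delta_R .
\]
These weights sum to $1$, and by the definition of $\pi$ they are proportional to $r!\,(d-2-r)!$. So they equal $\rho_R$, and $\K_j-\K_k=\phi_j-\phi_k$.
\end{proof}

\end{document}
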